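# A Gambler's Ruin Law for Rumor Outbreaks in Symmetric Markov Equilibria of Long-Horizon Network Games with Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphon game of rumor propagation, a spreader ignores her effect on the population. At the resulting rates, a rumor with reproduction number $R_0>1$ takes off from a few seeds with probability bounded away from zero. We show that the underlying $N$-player game behaves differently when players forget, observe the population counts, and are long-lived. We study the game of Liu and Dayanıklı without truth-spreaders, with a small positive minimal communication rate and an exponential horizon of mean $T$, where $\log N\ll T\le N^{1/5}$. The graphon is either constant, or positive and piecewise constant with immediate forgetting and a bound on the penalty. Every symmetric Markov equilibrium is then critical. For $m\le n$ below a level that tends to infinity, $m$ spreaders grow to $n$ with probability of order $m/n$ and cause an outbreak with probability of order $m/T$. For the constant graphon with immediate forgetting and $1<R_0<3$, we find the limit exactly. Selfish spreaders hold the reproduction number at one up to an explicit critical mass $M\asymp T$, and the outbreak probability is asymptotic to $\min(1,m/M)$. The number $3$ is the period-doubling point of the logistic map, and the convergence of the rates fails for $R_0>3$.

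## I. Introduction

The first question about a rumor is whether a few spreaders will turn into many. In non-strategic models such as that of Daley and Kendall [1], the early phase is a branching process. This gives Whittle's formula [2]: if the reproduction number $R_0$ exceeds one, $m$ spreaders cause an outbreak with probability $1-R_0^{-m}$.

Liu and Dayanıklı [3], building on the epidemic graphon games of [4], let every individual choose her communication rate under a legal penalty for spreading fake news. They formulate a finite player game and analyze a graphon game in its place. Their sequel [5] adds regulators. If nobody is spreading the truth, a spreader in the graphon game simply minimizes her running cost, so the early phase is still Whittle's.

On a fixed horizon, mean field approximations are supported by convergence theorems such as [6], [7]. For ergodic costs, convergence holds under displacement monotonicity [8], and it can fail when players punish deviations [9], [10]. These results do not describe the start of a rumor. At that stage there are few spreaders, however large the population is. Each has a real influence on whether an outbreak happens, and each will suffer from it after she has forgotten the rumor. Each would also like the others to be the ones who keep quiet. We show that these two motives balance at criticality, under the assumptions of Section III.

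Some related ideas should be credited. Eradication has been modeled as a game among countries [11]. Behavioral epidemic models produce reproduction numbers near one when susceptible people react to a macroscopic prevalence [12]. Here the prevalence is negligible and the spreaders are the ones who react. Self-organized criticality appears in other games in [13], [14]. Our use of variance to bound individual influence is in the spirit of [15]. We know of no earlier derivation of the outbreak laws below.

We make three contributions, all for symmetric Markov equilibria on long exponential horizons, without truth-spreaders and with a positive minimal rate. First, we prove that a gambler's ruin law replaces Whittle's formula, up to constant factors. This holds on constant graphons, and on positive piecewise constant graphons with immediate forgetting and a bounded penalty. Second, for the constant graphon with immediate forgetting, $1<R_0<3$ and a small minimal rate, we find the exact limit of every such equilibrium. Third, we show that the convergence of the rates fails when $R_0>3$.

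Section II describes the two games. Section III states the results and outlines the proofs, which are given in full in the appendices. Section IV evaluates the formulas in an example, and Section V concludes.

## II. Model

**States.** We use the SKIR model of [3] with no initial player in the truth-spreading state **K**, so that state is never visited. A player is uninformed (**S**), a spreader (**I**), or uninterested (**R**).

**Transitions.** An uninformed player is infected by meeting spreaders. A spreader moves to **R** at rate $\mu>0$. As in the second experiment of [3] and in [5], she then returns to **S** at rate $\gamma>0$. We allow $\gamma=\infty$, called *immediate forgetting*, in which case she moves directly from **I** to **S**.

### A. Finite Player Model

There are $N$ players in $G$ fixed groups. Group $g$ has $\pi_gN$ members, where $\pi_g>0$, and the graphon has symmetric weights $w_{gh}\in(0,1]$. Each player chooses a communication rate in $A=[a_0,\bar A]$, where $\bar A\ge1$. An uninformed player of group $h$ who uses rate $\sigma$ is infected at rate $\sigma Z_h$, where
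$$Z_h=\frac\beta N\sum_{j\text{ in state }\mathbf I}w_{g(j)h}\,\alpha^j .$$
Here $g(j)$ and $\alpha^j$ are the group and the rate of player $j$.

The running costs are those of [3], with a constant threshold $\lambda_{\mathbf I}\in[0,1)$. In states **S** and **R**, the rate $\alpha$ costs $\frac12(1-\alpha)^2$. In state **I** it costs
$$\ell(\alpha)=\tfrac12(\lambda_{\mathbf I}-\alpha)^2+\tfrac12(1-\alpha)^2=(\alpha-a)^2+\theta,\qquad a=\tfrac{1+\lambda_{\mathbf I}}2,\quad\theta=(1-a)^2 .$$
The game ends, without terminal cost, at an independent exponential time of mean $T$. Equivalently, costs are discounted at rate $\delta=1/T$. We depart from [3] in using a random horizon and in taking $a_0>0$.

Let $x$ be the vector that counts the players in each group and state.

**Definition 2.1.** A *symmetric Markov equilibrium* assigns a rate to each player as a function of her group, her state and $x$, so that from no configuration can a player lower her expected cost by any unilateral deviation.

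Below, "equilibrium" always has this meaning.

### B. Graphon Game Model

In the graphon game, a spreader's rate affects neither her own transitions nor the aggregates. She therefore uses the rate $a$, as in [3, Sec. III] with $Z_{\mathbf K}=0$. Let $\varrho$ be the Perron root of the matrix $(w_{gh}\pi_h)$, and put
$$R_0=\frac{\beta a\varrho}{\mu},\qquad R_{\max}=\frac{\beta a}\mu\max_g\sum_hw_{gh}\pi_h .$$

We also need the stationary endemic equilibrium of this game when $\gamma=\infty$. Write $[\cdot]_A$ for the projection onto $A$. Let $H(u)=\min_{\sigma\in A}\{\frac12(1-\sigma)^2+\sigma u\}$, with minimizer $\hat\sigma(u)=[1-u]_A$. Under a constant aggregate $Z$, the excess cost $d(Z)>0$ of being a spreader and the infection rate $J(Z)$ are given by
$$\mu\, d(Z)+H(Z\,d(Z))=\theta,\qquad J(Z)=Z\,\hat\sigma(Z\,d(Z)).$$
The stationary prevalences $i=(i_g)$ solve
$$\frac{\mu i_g}{1-i_g}=J(Z_g(i)),\qquad Z_g(i)=\beta a\sum_hw_{gh}\pi_hi_h. \tag{1}$$
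In case (b) of Assumption 3.1 below, (1) has a unique positive solution $i^*$ (Lemma 3). Let $\sigma_g^*$ be the corresponding rates of the uninformed. The endemic costs per unit time are
$$\bar c_g=\theta i_g^*+\tfrac12(1-i_g^*)(1-\sigma_g^*)^2,\qquad \bar c=\sum_g\pi_g\bar c_g .$$

## III. Main Theoretical Results

All parameters other than $N$ and $T=T_N$ are fixed.

**Assumption 3.1.**

(i) $R_0>1$ and $0<a_0<a/R_0$.

(ii) $T/\log N\to\infty$ and $T\le N^{1/5}$.

(iii) Either (a) $G=1$ and $\gamma\in(0,\infty]$, or (b) $G\ge1$, $\gamma=\infty$ and $\theta(R_{\max}-1)\le\frac12$.

Part (i) says that the rumor is supercritical at the graphon rate and subcritical at the minimal rate. The inequality in (b) is automatic when $R_{\max}\le3$, since $\theta\le\frac14$.

Start with $m$ spreaders, placed in any groups, and $N-m$ uninformed players. Let $W$ be the expected cost per player. Let $\mathsf P(m,n)$ be the probability that the number of spreaders reaches $n$ before the game ends. Fix a sufficiently small $\kappa>0$, and call reaching $n_0=\lfloor\kappa N\rfloor$ an *outbreak*.

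**Theorem 3.2 (Criticality).** *Equilibria exist. Under Assumption 3.1, there are constants $c,C>0$ and levels $n_N\to\infty$, with $n_N=T$ when $G=1$, such that the following holds for large $N$. In every equilibrium and for all $1\le m\le n\le n_N$,*
$$cm\le W\le Cm,\qquad c\,\frac mn\le\mathsf P(m,n)\le C\,\frac mn,\qquad c\,\frac mT\le\mathsf P(m,n_0)\le C\,\frac mT .$$

*Outline of proof.* Players in one group have values within $O(1)$ of each other. Almost all cost is incurred near the endemic equilibrium, so different groups have nearly proportional values. Each spreader therefore acts as if she cared about $W$. If $W$ grew steeply with $m$, spreaders would restrain themselves and $W$ would be small. If it grew slowly, they would not, and $W$ would be large. Two maximum principles turn this into $W\asymp m$, and optional stopping gives the probabilities. See Appendix I. ∎

A bounded number of seeds thus causes an outbreak with vanishing probability, although $R_0>1$.

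For the next two results take $G=1$, $w_{11}=1$ and $\gamma=\infty$. The state is the number $m$ of spreaders. Let $\alpha_m$ and $\sigma_m$ be the rates of spreaders and uninformed players. The effective reproduction number is $\rho_m=\beta\alpha_m\sigma_m(1-m/N)/\mu$.

**Theorem 3.3 (Exact law).** *In this setting, let Assumption 3.1 hold with $R_0<3$ and $a_0\le a(1-R_0/3)$. Put*
$$p=\frac{2\mu(R_0-1)}{\beta^2},\qquad M_N=\frac{\bar c\,T}{p}.$$
*As $N\to\infty$, the following hold uniformly over equilibria.*

*(i) For every $\epsilon>0$, $\alpha_m\to\mu/\beta$ and $\rho_m\to1$ uniformly for $1\le m\le(1-\epsilon)M_N$, while $\alpha_m\to a$ uniformly for $(1+\epsilon)M_N\le m\le n_0$.*

*(ii) Uniformly for $1\le m\le n\le n_0$,*
$$W=(1+o(1))\,p\min(m,M_N),\qquad \mathsf P(m,n)=(1+o(1))\frac{\min(m,M_N)}{\min(n,M_N)} .$$

*(iii) From one seed and for each fixed $k\ge1$, the probability of exactly $k$ spreading episodes, counting the seed's, tends to $\frac{4^{-k}}{2k-1}\binom{2k}{k}$. This limit is asymptotic to $k^{-3/2}/(2\sqrt\pi)$ as $k\to\infty$.*

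*Outline of proof.* Let $y_m$ be the cost to a spreader of one more spreader, multiplied by $\beta/(2a)$. Where the constraint on rates is inactive and $m=O(T)$, her Bellman equation reads
$$y_{m-1}=R_0\,y_m(1-y_m)+O(1/m). \tag{2}$$
This is the logistic map, iterated downward in $m$. Its repelling fixed point $0$ is the graphon behavior, and its attracting fixed point $1-1/R_0$ is criticality. The orbit passes from one to the other near $m=M_N$. For bounded $m$ the error in (2) is not small, and a separate uniqueness argument is needed. See Appendix II. ∎

**Theorem 3.4 (The threshold 3).** *In the same setting, let Assumption 3.1(i) hold with $R_0>3$. There are $m_0$ and an open interval containing $1$ with the following property. For every fixed $m\ge m_0$ and every $\rho$ in the interval, there are horizons $T\asymp N^{1/6}$ and equilibria along which $\rho_m\to\rho$.*

The proof is in Appendix III.

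## IV. Example and Numerical Results

**Example: Constant Graphon.** Take $w_{11}=1$, $\gamma=\infty$ and $a_0=0.1$. Use the values $\beta=0.4$, $\mu=0.1$ and the two penalties that appear in the experiments of [3].

**Numerical Results.** The table evaluates the formulas of Theorem 3.3. No simulation is involved.

| $\lambda_{\mathbf I}$ | $a$ | $R_0$ | $i^*$ | $\bar c$ | $p$ | $M_N/T$ |
|---|---|---|---|---|---|---|
| 0.25 | 0.625 | 2.5 | 0.563 | 0.0807 | 1.875 | 0.0431 |
| 0.20 | 0.600 | 2.4 | 0.541 | 0.0885 | 1.750 | 0.0506 |

At the graphon rates, Whittle's formula gives five seeds an outbreak probability of about $0.99$ under either penalty. In equilibrium, the probabilities are asymptotically about $116/T$ and $99/T$. Early spreaders use the limiting rate $0.25$ in both cases. The stronger penalty acts by raising the critical mass.

## V. Conclusions and Future Work

**Conclusions.** Under Assumption 3.1, the graphon game does not describe the start of a rumor in any symmetric Markov equilibrium. The first spreaders restrain themselves enough to make the rumor critical, without altruism or history-dependent punishment. In the setting of Theorem 3.3, spreaders adopt the graphon rate only beyond a critical mass proportional to the horizon. The graphon game determines that mass through its endemic cost.

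**Future Work.** Three questions remain open. The first is the exact law for several groups, where our level $n_N$ is not explicit. The second is the effect of truth-spreaders and of a deterministic horizon. The third is how much criticality survives when players observe the number of spreaders with noise.

## Appendix I. Detailed Proof of Theorem 3.2

Throughout, $N$ is large. The constants $c,C>0$ depend only on the fixed parameters, and they depend on $\kappa$ only within the proof of Lemma 3. All $o(\cdot)$ terms are uniform over equilibria and initial states.

**Existence.** Against a symmetric Markov profile, a player faces a finite discounted decision problem. Her running cost is strictly convex in her rate, and the transition rates are affine in it. The minimizer in her Bellman equation is therefore unique, and it is continuous in the profile and in $T$. Brouwer's theorem gives a fixed point.

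**Notation.** Fix an equilibrium. Let $m_g$ be the number of spreaders in group $g$, let $m=\sum_gm_g$, and let $Ns_h$ be the number of uninformed players in group $h$. Their rates are $\alpha_g$ and $\sigma_h$, set to $a$ and $1$ for empty classes. Players in **R** use rate $1$.

Infections in group $h$ occur at rate $b_h=Ns_h\sigma_hZ_h$, and $cms_h\le b_h\le Cms_h$. Such an infection leads from $x$ to a state $x^h$. We write $\nabla_hF=F(x^h)-F(x)$, with $\nabla_hF=0$ if $s_h=0$.

Let $L$ be the generator of the count process $(x_t)$, and let $\Gamma(F)=L(F^2)-2F\,LF$. Let $L^\alpha$ be the generator when all spreaders use $\alpha$ and all others use $1$.

Let $U_g$ and $V_g$ be the values of a spreader and of an uninformed player in group $g$. Optimality gives
$$\alpha_g=\Big[a-\frac\beta2\sum_hw_{gh}\sigma_hs_h\nabla_hU_g\Big]_A,\qquad \sigma_h=\big[1-Z_h\big(U_h(x^h)-V_h(x)\big)\big]_A. \tag{3}$$
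Let $W_g$ and $f_g$ be the average value and running cost in group $g$. Put $W=\sum\pi_gW_g$ and $f=\sum\pi_gf_g$. Then
$$\delta W_g=LW_g+f_g,\qquad 0\le W_g\le CT,\qquad |LW_g|\le C,\qquad f\ge\theta m/N,$$
and $W=0$ when $m=0$.

For an initial state $x_0$, put $\omega=W(x_0)+1$ and $\nu=\mathbb E\int_0^\infty e^{-\delta t}\mathbf 1\{x_t\in\cdot\}\,dt$. The measure $\nu$ has mass $T$, and
$$\int(\delta F-LF)\,d\nu=F(x_0),\qquad \int\frac mN\,d\nu\le C\omega. \tag{4}$$

**Lemma 1.** *Every value in group $g$ is within $C$ of $W_g$. Put $E_g=U_g-W_g$ if $m_g\ge1$, and $E_g=0$ otherwise. Then $|LE_g|\le C$ wherever $m_g\ge1$.*

*Proof.* Two players of one group have equal values whenever they are in the same state. Each is infected at rate at most $\beta\bar A^2$ and returns to **S** at uncontrolled rates. So the expected time until both are in **S** is at most $C$. Since running costs are bounded, the first claim follows.

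A spreader's Bellman equation differs from $\delta U_g=\ell(\alpha_g)+L(W_g+E_g)$ only in the term for her own jump. By the first claim, the difference is at most $C\mu$. This gives the second claim. ∎

Define $\Omega=\sum_{g,h}b_h(|\nabla_hW_g|+|\nabla_hE_g|)$. By (3) and Lemma 1,
$$m|\alpha_g-a|\le C\Omega,\qquad s_h|\sigma_h-1|\le C\,\frac{m+\Omega}N,\qquad f\le C\,\frac{m+\Omega}N. \tag{5}$$

Let $v>0$ satisfy $\sum_hw_{gh}\pi_hv_h=\varrho v_g$, and let $r$ be the fraction of players in **R**. Put
$$Y_0=\sum_gv_gm_g,\qquad Y=Y_0\,e^{-\beta a\varrho r/\gamma}.$$
Both are comparable to $m$ and have bounded jumps, and $\Gamma(Y)\le Cm$. Since $s_h\le\pi_h$, Assumption 3.1(i) gives $L^{a_0}Y_0\le-cm$.

With $2c_0=\mu(R_0-1)$, we also have $L^aY\ge(2c_0-Cm/N)Y$. For $\gamma=\infty$ this follows from $s_h=\pi_h-m_h/N$. For $G=1$ and $\gamma<\infty$, we have $s_1=1-r-m/N$, and the returns from **R** contribute at least $\beta a\varrho rY$, which offsets the term in $r$. By (5), the infection rates of $L$ and $L^a$ differ by at most $C(\Omega+m^2/N)$. Hence, for a constant $C_1$,
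$$LY\ge(2c_0-C_1m/N)\,Y-C\Omega. \tag{6}$$

**Lemma 2.** *We have $\int\Omega\,d\nu=o(N\omega)$. For every sufficiently small $\kappa$,*
$$\frac{m(x_0)}N+\int_{\{m\le\kappa N\}}f\,d\nu=o(\omega).$$

*Proof.* Applying (4) to $W_g^2$ gives $\int\Gamma(W_g)\,d\nu\le2\int W_gf_g\,d\nu\le CT\omega$. Applying it to $E_g^2$ and using Lemma 1 gives $\int\Gamma(E_g)\,d\nu\le CT$. By Cauchy–Schwarz, $\int\Omega\,d\nu\le C\omega\sqrt{NT}=o(N\omega)$.

Choose $u>0$ so that $Y\le2uN$ implies $C_1m/N\le c_0$. Let $\phi$ be smooth, concave and nondecreasing, equal to the identity on $[0,u]$ and constant beyond $2u$. Then $F=\phi(Y/N)$ is comparable to $m/N$, and (6) gives
$$LF\ge c_0\frac YN\mathbf 1_{\{Y\le uN\}}-C\frac\Omega N-C\frac m{N^2}.$$
By (4), $F(x_0)+\int LF\,d\nu=\delta\int F\,d\nu=o(\omega)$. Thus $F(x_0)$ and $\int_{\{Y\le uN\}}(m/N)\,d\nu$ are $o(\omega)$. The bound on $f$ in (5) finishes the proof. ∎

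**Lemma 3.** *In case (b), equation (1) has a unique positive solution, and*
$$W_g(x_0)=\bar c_g\,\nu(m>\kappa N)+o(\omega).$$

*Proof.* *Step 1: the stationary equation.* Since $H$ is strictly increasing, $d(Z)\le\theta/\mu$ is nonincreasing and $Zd(Z)$ is nondecreasing. So $J(Z)/Z$ is nonincreasing.

On the rectangle $0\le Z\le\mu(R_{\max}-1)$, $0\le D\le\theta/\mu$, we have $ZD\le\frac12$. There $Z\hat\sigma(ZD)$ is nondecreasing in $Z$ and nonincreasing in $D$. Hence $J$ is nondecreasing on this range of $Z$.

We now use a scaling comparison, as is standard for the model of [16]. Let $i,i'\in(0,1-1/R_{\max}]^G$ satisfy (1) with $\le$ and $\ge$, respectively. We claim that $i\le i'$. Otherwise let $t=\max_gi_g/i'_g>1$. At a maximizing $g$, we have $J(Z_g(i))\le tJ(Z_g(i'))$. This gives $i_g/(1-i_g)\le i_g/(1-i'_g)$, which is false.

Every positive solution lies in this box, as one sees from its largest coordinate and $J(Z)\le Z$. So there is at most one. The monotone map $i\mapsto\big(J(Z_g(i))/(\mu+J(Z_g(i)))\big)_g$ preserves the box. It increases small multiples of $v$, because $R_0>1$. Iterating it gives a solution $i^*$.

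*Step 2: localization.* Take any sequence of equilibria and initial states with $N\to\infty$. It suffices to prove the formula along a subsequence. Put $i_g=m_g/(\pi_gN)$.

Let $\chi(i)\in[0,1]$ be smooth and zero near $i=0$. Suppose that the states from which one jump can change $\chi$ have $\nu$-mass $o(\omega)$. For uniformly bounded $F$, the difference $L(\chi F)-\chi LF$ is bounded and vanishes off those states. Since $\chi\le Cm/N$, (4) and Lemma 2 give
$$\int\chi\,LF\,d\nu=o(\omega). \tag{7}$$
By Lemma 2, this applies to a cutoff that rises from $0$ to $1$ as $m/N$ goes from $\kappa/2$ to $3\kappa/4$.

For smooth $\phi$,
$$L\phi(i_g)=\phi'(i_g)\big[(1-i_g)\sigma_gZ_g-\mu i_g\big]+O(1/N).$$
On the support of $\chi$, the bracket is at least $c$ for $i_g$ near $0$ and at most $-c$ for $i_g$ near $1$. By (7), these neighborhoods have $\chi\nu$-mass $o(\omega)$. We may therefore multiply $\chi$ by further cutoffs, keeping (7), so that every $i_g$ stays away from $0$ and $1$ on its support. The measure $\tilde\nu=\chi\nu/\omega$ has bounded mass, and
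$$\int\chi\,d\nu=\nu(m>\kappa N)+o(\omega),\qquad\int(1-\chi)f_g\,d\nu=o(\omega). \tag{8}$$

*Step 3: the limit.* Let $D_g=U_g-V_g$, extended by zero where undefined. It is bounded by Lemma 1. Let $x_g$ be the state after a spreader of group $g$ forgets. On the support of $\chi$,
$$\delta U_g=\ell(\alpha_g)+LU_g-\mu D_g(x_g),\qquad\delta V_g=\tfrac12(1-\sigma_g)^2+LV_g+\sigma_gZ_gD_g(x^g). \tag{9}$$
So $LD_g$ is bounded there, and (7) with $F=D_g^2$ gives $\int\Gamma(D_g)\,d\tilde\nu\le C$.

Every infection rate and forgetting rate is at least $cN$ on this support. Hence the increments of $D_g$ tend to $0$ in $\tilde\nu$-measure. So do the $\nabla_hU_g$, by Lemma 2. By (3), the differences $\alpha_g-a$ and $\sigma_g-\hat\sigma(Z_g(i)D_g)$ also tend to $0$ in measure.

Let $\bar\nu$ be a subsequential weak limit of the image of $\tilde\nu$ under $(i,D)$, and write $Z_g=Z_g(i)$. Apply (7) to smooth functions of $i_g$ and to convex functions of $D_g$. For continuous $\phi$ and continuous nondecreasing $\psi$, we obtain
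$$\int\phi(i_g)\big[(1-i_g)Z_g\hat\sigma(Z_gD_g)-\mu i_g\big]d\bar\nu=0, \tag{10}$$
$$\int\psi(D_g)\big[\mu D_g+H(Z_gD_g)-\theta\big]d\bar\nu\le0. \tag{11}$$

Suppose $\bar\nu\neq0$. Let $i_g^\pm\in(0,1)$ and $D_g^\pm$ be the largest and smallest values of the coordinates on its support.

Take $\psi(D)=-(t-D)^+$ in (11) and let $t\downarrow D_g^-$. This yields a support point with $D_g=D_g^-$ at which the bracket is nonnegative. Hence $D_g^-\ge d(Z_g(i^+))>0$. In the same way, $D_g^+\le d(Z_g(i^-))\le\theta/\mu$.

Likewise, (10) yields a support point with $i_g=i_g^+$ and a nonnegative bracket, and one with $i_g=i_g^-$ and a nonpositive bracket. Using $\hat\sigma\le1$ at the largest $i_g^+$, we get $i^+\le1-1/R_{\max}$. The monotonicity in Step 1 now shows that $i^+$ satisfies (1) with $\le$, and that $i^-$ satisfies it with $\ge$. Thus $i^+\le i^*\le i^-$.

So $\bar\nu$ is carried by the single point $i=i^*$, $D_g=d(Z_g(i^*))$. It follows that $\int(f_g-\bar c_g)\,d\tilde\nu\to0$, which also holds if $\bar\nu=0$. Since $W_g(x_0)=\int f_g\,d\nu$, (8) completes the proof. ∎

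Put $k_g=\bar c_g/\bar c$ if $G>1$, and $k_1=1$ if $G=1$. Let $E'_g=W_g-k_gW$. By Lemma 3, there are $\varepsilon=\varepsilon_N\to0$ such that, in all equilibria and states,
$$|E'_g|\le\varepsilon(W+1). \tag{12}$$
For $G=1$ we take $\varepsilon=0$. Define $n_N=\min(T,1/\varepsilon)$.

**Lemma 4.** *$W\le Cm$ whenever $m\le1/\varepsilon$.*

*Proof.* Let $m\ge1$, and put $\Xi=1+\varepsilon\max\{W(x),\max_hW(x^h)\}$. By Lemma 1 and (12),
$$\nabla_hU_g=k_g\nabla_hW+O(\Xi),\qquad U_h(x^h)-V_h(x)=k_h\nabla_hW+O(\Xi).$$
A spreader weakly prefers $\alpha_g$ to $a_0$, and an uninformed player weakly prefers $\sigma_h$ to $1$. Therefore
$$(\alpha_g-a_0)\sum_hw_{gh}\sigma_hs_h\nabla_hW\le C\Xi\quad(m_g\ge1),\qquad(\sigma_h-1)\nabla_hW\le C\Xi .$$
Replacing first the $\alpha_g$ by $a_0$ and then the $\sigma_h$ by $1$, we obtain
$$-C\le LW\le L^{a_0}W+Cm\Xi .$$

Let $\psi_t=(e^{\varepsilon(KY_0+t)}-1)/\varepsilon$, read as $KY_0+t$ when $\varepsilon=0$. Take the least $t\ge0$ with $W\le\psi_t$ everywhere. If $t>0$, equality holds at a state with $m\ge1$. There $L^{a_0}W\le L^{a_0}\psi_t$, so
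$$-C\le e^{\varepsilon(KY_0+t)}\,m\,(-cK+C\varepsilon K^2+C).$$
This is false for a large constant $K$ and all large $N$. Hence $W\le\psi_0$, which proves the lemma. ∎

**Lemma 5.** *$W\ge c\min(m,n_N)-C$ at every state, and $W\ge cT$ when $m\ge n_0$.*

*Proof.* Choose $\Theta$ so that
$$F_0(y)=\int_0^y(1+\varepsilon u)^{-3/4}e^{-u/\Theta}du$$
satisfies $F_0(\infty)=T$. Then $T\le\Theta\le CT^4=O(N^{4/5})$. Put
$$k=\min\{1,\theta/(2C_1)\},\qquad F(y)=k\log(1+y)+k'F_0(y),$$
with $k'\in(0,1)$ to be chosen. Direct computation gives
$$|F''(y)|\le\Big(\frac1{1+y}+\frac1T\Big)F'(y),\qquad\varepsilon F(y)\le C(1+\varepsilon y)^{1/4},\qquad F'(y)\le\frac{(1+y)^{-1/4}+k'}{(1+\varepsilon y)^{3/4}}. \tag{13}$$

Let $E$ range over the functions $E_g$ and $E'_g$, and let $P(u)=\sqrt{1+u^2}$. For a small $\eta\in(0,1)$, define
$$\Phi=W-F(Y)-\eta\sum_EP(E).$$
By (12), $\Phi\ge W/2-F(Y)-C$. It suffices to show that $\min\Phi$ is bounded below, because $F_0(y)\ge c\min(y,n_N)$, and $F_0(Y)=T-o(1)$ when $m\ge n_0$.

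Work at a minimizer of $\Phi$. We may assume that $\Phi<0$ and $Y\ge y_0$ there, for a large constant $y_0$. Then $W\le2F(Y)+C$. By (12) and (13), $(1+|E|)^{-3}\ge c\xi$, where $\xi=(1+\varepsilon Y)^{-3/4}$.

The function $P$ satisfies
$$P(u+z)-P(u)-P'(u)z\ge c(1+|u|)^{-3}\min(z^2,|z|).$$
Also $P'(E)LE\ge-C$, by Lemma 1 and $P'(0)=0$. Hence
$$\sum_ELP(E)\ge c\xi\mathcal S-C,\qquad\text{where }\ \mathcal S=\sum_{E,h}b_h\min\big((\nabla_hE)^2,|\nabla_hE|\big). \tag{14}$$

All increments of $\Phi$ are nonnegative at the minimizer, so $\sum_hb_h|\nabla_h\Phi|\le L\Phi$. Write $F'=F'(Y)$. For $t\in(0,1]$ we have $|z|\le t+\min(z^2,|z|)/t$. Expressing $\nabla_hW_g$ through $\Phi$, $F(Y)$ and the functions $E$, we find
$$\Omega\le C\big(L\Phi+mF'+mt+\mathcal S/t\big).$$
Then (6), (13) and Taylor's formula give
$$LF(Y)\ge\Big(2c_0-C_1\frac mN\Big)YF'-CYF'\Big(F'+t+\frac1{y_0}+\frac1T\Big)-CF'L\Phi-\frac{CF'\mathcal S}t .$$

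Given $\eta$, choose $t$ small, and then $k'$ and $1/y_0$ small. By the last bound in (13), the three error terms are then at most $c_0YF'$, $L\Phi$ and $c\eta\xi\mathcal S$, with $c$ as in (14). Since $LW=L\Phi+LF(Y)+\eta\sum_ELP(E)$, we conclude that
$$\delta W\ge\theta\frac mN+\Big(c_0-C_1\frac mN\Big)YF'-C\eta ,$$
where $C$ does not depend on $\eta$.

Now $YF'\ge k/2$. If $C_1m/N\le c_0/2$, the right side is at least $c_0k/4-C\eta$. Otherwise $Y\ge cN$, so $YF'\le2k$, and the choice of $k$ gives the same bound. For small $\eta$ and $k'$, and because $T/\log N\to\infty$, we get $W\ge c_0kT/8\ge2F(Y)$. Therefore $\min\Phi\ge-C$. ∎

**Conclusion.** Let $x_0$ have $m\ge1$ spreaders and no player in **R**. By Lemma 5, there is a constant $m_1$ such that $W\ge1$ at all states with at least $m_1$ spreaders. Since $a_0>0$, such a state is reached by time $1$ with probability at least $c$. So $W(x_0)\ge c$. With Lemmas 4 and 5, this gives $W(x_0)\asymp m$ for $m\le n_N$.

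Let $\tau_n$ be the hitting time of $n$ spreaders, where $m\le n\le n_0$. By Lemma 2, the expected cost before $\tau_n$ is $o(W(x_0))$. Hence
$$\mathbb E\big[e^{-\delta\tau_n}W(x_{\tau_n})\big]=(1+o(1))\,W(x_0),\qquad\mathbb E\,e^{-\delta\tau_n}=\mathsf P(m,n). \tag{15}$$
For $n\le n_N$ we have $cn-C\le W(x_{\tau_n})\le Cn$. This gives the bounds on $\mathsf P(m,n)$, the upper bound being trivial for bounded $n$. For $n=n_0$ we have $W(x_{\tau_n})\asymp T$, which gives the last claim. ∎

## Appendix II. Detailed Proof of Theorem 3.3

Write $R=R_0$ and index states by $m$. Put
$$\Delta_m=U_{m+1}-U_m,\quad D_m=U_m-V_m,\quad y_m=\frac{\beta\Delta_m}{2a},\quad z_m=\sigma_m\Big(1-\frac mN\Big),\quad y^*=1-\frac1R .$$
Then $p=2ay^*/\beta$. Lemmas 1 and 4 give $|D_m|\le C$ and $0\le U_m\le Cm$. Equation (3) becomes
$$\alpha_m=[a(1-z_my_m)]_A,\qquad\sigma_m=\big[1-\beta\alpha_m\tfrac mN(\Delta_m+D_m)\big]_A .$$
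For $2\le m\le N$, with $\Delta_N=0$, the spreader's Bellman equation is
$$\delta U_m=\ell(\alpha_m)+\mu m(\rho_m\Delta_m-\Delta_{m-1})-\mu D_{m-1}. \tag{16}$$
Consequently
$$y_{m-1}=\rho_my_m+O(1/m)=\Lambda(z_my_m)+O(1/m),\qquad\Lambda(y)=\tfrac\beta\mu\,y\,[a(1-y)]_A. \tag{17}$$
For $y\ge0$ we have $\Lambda(y)=y\max\{R(1-y),q\}$, where $q=\beta a_0/\mu<1$.

**Step 1: a front.** This step holds for all $R>1$.

If $y_m$ exceeds a large constant, then $\sigma_m\le1$, and so $\rho_my_m\le\max(R/4,qy_m)$. Hence $y_{m-1}^+\le qy_m^++C$ for all $m$. It follows that $y_m\le C$.

Therefore $\sigma_m\ge1-C\kappa$ for $m\le n_0$. If $\kappa$ is small, there are $\eta_1>0$ and $R'>1$ such that $\rho_m\ge R'$ whenever $m\le n_0$ and $y_m\le\eta_1$. Also $\rho_m\ge c$ for all $m\le n_0$. So we can fix $\eta\in(0,\eta_1]$ such that, for $m\le n_0$, the inequality $y_m\ge\eta$ implies $\rho_my_m\ge R'\eta$.

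Let $M$ be the largest $m\le n_0$ with $y_m\ge\eta$, or $M=1$ if there is none. By (17), there is a constant $m_0$ with
$$\eta\le y_m\le C\qquad(m_0\le m\le M).$$
Since $U_M\le CT$, this gives $M\le CT$.

For $M<m\le n_0$ we have $\rho_m\ge R'$, and so $|y_m|\le|y_{m-1}|/R'+C/m$. Thus
$$|y_m|\le C(R')^{M-m}+C/m\qquad(M<m\le n_0). \tag{18}$$
Summing, $U_m=U_{n_0}+O(\log N)$ for $M\le m\le n_0$. Lemmas 4 and 5 now give $M\ge cT$.

**Step 2: the height of the front.** Start at $n_0$. The expected number of jumps before the game ends is at most $CNT$. Each downward excursion from $n_0$ reaches $n_0/2$ with probability at most $C(R')^{-n_0/2}$. So $\nu(m\le n_0/2)=o(T)$, and Lemma 2 gives $\nu(m\le\kappa N)=o(T)$. Case (b) holds because $R<3$. By Lemma 3,
$$U_m=\bar cT+o(T)\qquad(M\le m\le n_0). \tag{19}$$

**Step 3: below the front.** For $m\le M$ we have $z_m=1+O(m/N)$. Since $M^2=o(N)$, equation (17) gives $y_{m-1}=\Lambda(y_m)+O(1/m)$.

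On $[0,1-a_0/a]\supset[0,R/3]$, the map $\Lambda$ is the logistic map, with values in $[0,R/4]$. Beyond this interval $\Lambda(y)=qy$. For $1<R<3$, the logistic map attracts all of $(0,1)$ to $y^*$ [17, Sec. 1.5]. So $\Lambda$ attracts all of $(0,\infty)$ to $y^*$. The convergence is uniform on compact sets, because $|\Lambda'(y^*)|<1$. Hence, for each $\epsilon>0$, there is $k$ such that for large $N$,
$$|y_m-y^*|\le\epsilon\qquad(k\le m\le M-k). \tag{20}$$

**Step 4: the limit system for fixed $m$.** Take any sequence of equilibria with $N\to\infty$. Pass to a subsequence along which $U_m$ and $V_m$ converge for every $m$, and keep the same notation for the limits. Then $z_m=1$, $D$ is bounded, and $y_m\to y^*$ as $m\to\infty$. The Bellman equations become
$$m\Delta_{m-1}=m\rho_m\Delta_m+\ell(\alpha_m)/\mu-D_{m-1}\quad(m\ge2),\qquad U_1=\rho_1\Delta_1+\ell(\alpha_1)/\mu, \tag{21}$$
$$\rho_m(V_{m+1}-V_m)=V_m-V_{m-1}\quad(m\ge1),\qquad V_0=0. \tag{22}$$
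Subtracting them gives, for $m\ge1$,
$$m\rho_m(D_{m+1}-D_m)+(m-1)(D_{m-1}-D_m)=D_m-\ell(\alpha_m)/\mu. \tag{23}$$

Consider the birth-death chain with rates $m\rho_m$ and $m-1$, started at $m$. By (23), $D_m$ is the mean of $\ell(\alpha_\cdot)/\mu$ at the position of this chain at an independent unit exponential time. That position tends to infinity in probability as $m\to\infty$. Hence $D_m\ge\theta/\mu$ and $D_m\to D^*:=\ell(\mu/\beta)/\mu$.

We claim that $0\le y_m\le R/3$. Suppose $\Delta_m<0$. Comparing $\alpha_m$ with the rate $a$ gives $\rho_m\Delta_m+\ell(\alpha_m)/\mu<\theta/\mu$. By (21), $\Delta_{m-1},\dots,\Delta_1$ are then all negative, and $U_1<\theta/\mu\le D_1$. This contradicts $V_1\ge0$.

The upper bound holds for large $m$, because $y^*<R/3$. If it holds at some $m\ge2$, then $\alpha_m=a(1-y_m)$, and (21) gives $y_{m-1}\le Ry_m-\frac34Ry_m^2\le R/3$. This proves the claim. In particular, the constraint on the rates is inactive.

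Put $e_m=y_m-y^*$ and $d_m=\frac\beta{2a}(D_m-D^*)$. Both tend to $0$, and $d_m\ge-(R-1)^2/(2R)$. Define
$$k_m=2-R+\frac{R-1}m,\qquad l_m=R\Big(1-\frac1{2m}\Big),\qquad h_m=k_m-l_me_m .$$
Note that $|k_m|\le1$ and that $k_m/l_m$ decreases in $m$. Equations (21) and (23) now read
$$e_{m-1}=h_me_m-d_{m-1}/m\qquad(m\ge2), \tag{24}$$
$$(m-1)(d_{m-1}-d_m)=m\rho_m(d_m-d_{m+1})+d_m-\tfrac R2(y_m+y^*)e_m\qquad(m\ge1). \tag{25}$$

**Step 5: $e$ and $d$ vanish.** Since $h_m\to2-R\in(-1,1)$, iterating (24) gives, for large $m$,
$$e_m=-\sum_{j\ge m}h_{m+1}\cdots h_j\frac{d_j}{j+1},\qquad|e_m|\le\frac Cm\max_{j\ge m}|d_j|. \tag{26}$$
If $d_m=0$ for all large $m$, then so is $e_m$. Equations (25) and (24) then propagate the zeros down to $m=1$. Suppose therefore that $d$ is not eventually zero. We derive a contradiction.

*Signs for large $m$.* At a positive local maximum or a negative local minimum $j$ of $d$, equation (25) gives $|d_j|\le C|e_j|$. By (26), for large $j$ this is incompatible with $|d_j|=\max_{i\ge j}|d_i|$. Consequently, for large $m$, the maximum of $|d_j|$ over $j\ge m$ is attained only at $j=m$. So $|d_m|$ is eventually strictly decreasing. It also has constant sign, since a sign change would create such an extremum.

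Put $F_m=|d_m|/(m+1)$. For large $m$, the series in (26) shows that $e_md_m\le0$:

- if $R<2$, its terms have one sign;
- if $R=2$, its first term dominates;
- if $R>2$, its terms alternate and decrease in size, so that also $|e_m|\le F_m$.

*Downward induction.* Write $k^\pm=\max(\pm k,0)$. Let $(\mathrm H_m)$ be the statement that $d_m$ and $d_m-d_{m+1}$ are nonzero with the same sign, that $e_md_m\le0$, and that
$$e_m\le F_m+k_m^+/l_m\ \text{ if }d_m<0,\qquad\min(|e_m|,k_m^-/l_m)\le F_m\ \text{ if }d_m>0. \tag{27}$$
When $d_m<0$ and $e_{m+1}\ge0$, condition (27) is automatic, because (24) gives
$$e_m\le F_m+\frac{(k_{m+1}^+)^2}{4l_{m+1}}\le F_m+\frac{k_m^+}{l_m}.$$
Also $k_m^-=0$ when $R\le2$. Thus $(\mathrm H_m)$ holds for large $m$.

Assume $(\mathrm H_m)$. The right side of (25) is nonzero and has the sign of $d_m$. For $m=1$ this is a contradiction. For $m\ge2$ it shows that $d_{m-1}-d_m$ has that sign, and so $F_{m-1}>F_m$. We next check that
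$$h_m|e_m|\ge-F_m. \tag{28}$$

If $d_m>0$, then $h_m|e_m|=k_m|e_m|+l_me_m^2$. This is at least $-\min(|e_m|,k_m^-/l_m)$, which gives (28).

If $d_m<0$, the lower bound on $d_m$ gives $l_mF_m\le(R-1)/m$. By (27), $-h_me_m\le(l_mF_m+|k_m|)F_m$. The factor $l_mF_m+|k_m|$ is at most $R-2<1$ when $k_m<0$. It is at most $2-R+2(R-1)/m\le1$ when $k_m\ge0$. So (28) holds again.

By (24) and (28),
$$-\operatorname{sgn}(d_m)\,e_{m-1}=F_{m-1}+h_m|e_m|\ge0 .$$
It remains to check (27) at $m-1$ when $d_m>0$. If $k_m^-/l_m\le F_m$, then $k_{m-1}^-/l_{m-1}\le F_{m-1}$ by monotonicity. Otherwise $|e_m|\le F_m<k_m^-/l_m$, so $h_m<0$ and $|e_{m-1}|\le F_{m-1}$.

Thus $(\mathrm H_{m-1})$ holds, and the induction reaches the contradiction at $m=1$. We conclude that $e\equiv d\equiv0$.

**Step 6: conclusion.** By Step 5 and (22), for each fixed $m$ we have $y_m\to y^*$ and $V_m\to pm$ as $N\to\infty$. Together with (20), this gives $W=(1+o(1))pm$ uniformly for $1\le m\le M$. Comparison with (19) gives $M=(1+o(1))M_N$.

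Part (i) follows from Step 5, (18) and (20). Part (ii) follows from the estimate on $W$, (19) and (15).

Finally, $\rho_m\to1$ for each fixed $m$, and the horizon tends to infinity in probability. So the jump chain from one seed converges to a simple symmetric random walk absorbed at $0$. There are exactly $k$ episodes when absorption occurs at step $2k-1$. This has probability $\frac{4^{-k}}{2k-1}\binom{2k}k$, which proves (iii). ∎

## Appendix III. Detailed Proof of Theorem 3.4

We use Browder's theorem [18]. If $\mathcal K\subset\mathbb R^n$ is nonempty, compact and convex, and $\Psi:[t_1,t_2]\times\mathcal K\to\mathcal K$ is continuous, then $\{(t,\phi):\Psi(t,\phi)=\phi\}$ has a connected subset that meets both $t=t_1$ and $t=t_2$.

Step 1 of Appendix II gives constants with $c_2T\le M\le C_2T$. Put $T_1=N^{1/6}$ and $T_2=(2C_2/c_2)T_1$. Applied to the best response map, Browder's theorem gives a connected set $\mathcal C$ of pairs of a horizon and an equilibrium, joining $T_1$ to $T_2$. The range $I_m$ of $y_m$ on $\mathcal C$ is an interval.

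Let $m_1$ be the front $M$ of an element of $\mathcal C$ with horizon $T_2$. At that element, $y_{m_1}\ge\eta$. At an element with horizon $T_1$, we have $y_{m_1}=o(1)$ by (18), since $m_1\ge2C_2T_1$. So, for large $N$, the interval $I_{m_1}$ contains any given compact subinterval of $(0,\eta)$.

For $m\le m_1=O(N^{1/6})$ and bounded $y_m$, equation (17) gives $y_{m-1}=\Lambda(y_m)+O(1/m)$, uniformly on $\mathcal C$. Therefore, if $I_m$ contains a fixed compact interval $I$, then $I_{m-1}$ contains $\Lambda(I)$ shortened by $O(1/m)$ at each end.

Since $|\Lambda'(y^*)|=R-2>1$, there is a compact interval $I^*$ centered at $y^*$ on which $\Lambda$ is logistic and which lies in the interior of $\Lambda(I^*)$. We take it small enough that $I^*\subset(0,R/4)$.

We have $\Lambda(y)>y$ on $(0,y^*)$, and $y^*>\frac12$. So some iterated image of $(0,\eta)$ contains $(0,\frac12]$, and the next one contains $(0,R/4]$. It follows that $I_{m_1-k}\supset I^*$ for a fixed $k$ and all large $N$.

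This inclusion passes from $m$ to $m-1$ as long as $m$ exceeds a constant $m_0$. Thus, for each fixed $m\ge m_0$ and each $y\in I^*$, some equilibrium in $\mathcal C$ has $y_m=y$. In that equilibrium $\rho_m=R(1-y)+o(1)$. As $y$ ranges over $I^*$, these limits fill an interval centered at $1$. ∎
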